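# Telling a Matérn-Type Gaussian Process from a Random Finite Expansion Takes Exactly min{⌈s⌉+1, 4} Points per Curve

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can a few noisy measurements per curve reveal that sample paths have no finite expansion in any basis, when the number of terms is allowed to be random? For a given Gaussian process of Matérn type with smoothness $s$, the number of points per curve needed is exactly 2 if $s\le1$, 3 if $1<s\le2$, and 4 if $s>2$. With that many points and a known error law, a test is almost surely eventually correct under this process and under every process with finite expansions. With fewer points, some process with finite expansions generates exactly the same data.

For general processes, no fixed number $r$ of points is enough. Take any process with $C^s$ paths, $s>r-1$. Add an arbitrarily small independent Gaussian trigonometric polynomial, and replace an arbitrarily small fraction of the curves by suitable trigonometric polynomials. The result has the same $r$-point laws as a random trigonometric polynomial.

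## 1 Introduction

Let $\{X(t):t\in[0,1]\}$ be a stochastic process with continuous sample paths. Call it *pathwise finite* if, for some deterministic complete orthonormal system (CONS) $\{\psi_l\}$ of $L^2[0,1]$ and some **random** integer $L<\infty$,
$$X=\sum_{l=1}^{L}\langle X,\psi_l\rangle\psi_l\qquad\text{almost surely}.$$
We ask whether this property can be detected from independent paths, each measured with error at $r$ random points.

Mohammadi and Panaretos [11] treat the case of constant $L$. The property then says that the covariance has finite rank, so two points per curve carry the relevant information. Following Cover [4], they give a procedure that errs only finitely often, apart from a prior-null set of covariances of infinite rank.

But the statement that almost every path has a finite expansion puts no bound on $L$. A random series with a random number of terms, a standard model in Bayesian nonparametrics [13], is pathwise finite and typically has infinite rank. The covariance therefore cannot decide the pathwise question. One must ask what the whole joint law of $r$ values can reveal.

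We answer this in three theorems.

1. Four points rule out pathwise finiteness for every process of infinite rank whose principal component scores have bounded kurtosis. This includes all Gaussian processes of infinite rank. For a Matérn-type process of smoothness $s$, any $r\ge s+1$ points also do so (Theorem 1).
2. For Matérn-type processes nothing else works. If $r\in\{2,3\}$ and $s>r-1$, some random trigonometric polynomial has *exactly* the same $r$-point laws (Theorem 2). Thus the Matérn processes of orders $1/2$, $3/2$ and $5/2$ require exactly two, three and four points.
3. For every $r$, any process with $C^s$ paths, $s>r-1$, has the $r$-point laws of a random trigonometric polynomial after an arbitrarily small Gaussian perturbation and an arbitrarily small contamination (Theorem 3). So the pathwise question cannot be answered in general from a bounded number of points.

Earlier work on the dimension of functional data concerns the rank of the covariance [3, 9, 11]. Sparsity tests such as [2] fix the number of terms and use linear sketches. Dembo and Peres [5] study eventually correct decisions between distinct laws, whereas our obstruction is that the laws of the data coincide.

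The closest probabilistic work is that of Föllmer, Wu and Yor [7], who construct non-Brownian processes with the $r$-point laws of Brownian motion. Our imitations must in addition live on a countable union of finite-dimensional spaces. Theorem 1 builds on the classical fact that Gaussian paths miss their reproducing kernel Hilbert space (RKHS) [6], and Newman [12] finds another four-point rigidity, for exchangeable sequences. The constructions use standard devices: Newton interpolation, the parity distributions of limited independence, and iteration in a scale of analytic norms. To our knowledge, Theorems 2 and 3 are new.

## 2 Basic Definitions and Problem Statement

Let $X_1,\dots,X_n$ be independent copies of $X$. We observe the $T_{ml}$ and
$$Y_{ml}=X_m(T_{ml})+U_{ml},\qquad m\le n,\ l\le r .$$
The $T_{ml}$ are i.i.d. with a positive density on $[0,1]$, the errors $U_{ml}$ are i.i.d., and paths, design and errors are independent. The number $r$ is fixed. The hypotheses are
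$$H_{\rm fin}:\ X\text{ is pathwise finite},\qquad H_\infty:\ X\text{ is not pathwise finite}.$$
A procedure is *eventually correct* under a process if it almost surely declares the true hypothesis for all large $n$.

Two processes with continuous paths are **$r$-twins** if their values at $t_1,\dots,t_r$ have the same joint law, for all $t_1,\dots,t_r$. Twins generate identically distributed data for every $n$, whatever the design and the error law. One point is never enough for a centred Gaussian process: if $\xi\sim N(0,1)$, then $\xi\,(\operatorname{var}X(t))^{1/2}$ is a pathwise finite 1-twin. Unless stated otherwise, $r\ge2$.

Fix a period $P\ge1$, and put $\varphi_0=1$, $\varphi_k(t)=\cos(2\pi kt/P)$ and $\varphi_{-k}(t)=\sin(2\pi kt/P)$ for $k\ge1$. A *random trigonometric polynomial* is a random finite linear combination of these functions, with no deterministic bound on its degree. It is pathwise finite: apply Gram–Schmidt to the $\varphi_k$ on $[0,1]$. For $P=1$ this gives the Fourier basis.

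**Assumption 1 (Matérn type, smoothness $s>0$).** On $[0,1]$ we have $X=\sum_{k\in\mathbb Z}a_k\xi_k\varphi_k$, where the $\xi_k$ are independent $N(0,1)$ and, for constants $0<c\le C$,
$$c(1+|k|)^{-s-1/2}\le a_k\le C(1+|k|)^{-s-1/2}.$$

Section 4 shows that the usual Matérn process of order $s$ satisfies this for a suitable $P$. Below, $C$ denotes constants that may change from line to line and do not depend on the indices $j$, $j_0$, $N$.

## 3 Hypothesis Testing

### 3.1 Preliminaries

For $u=\sum_{l=1}^r c_l\delta_{t_l}$ with real $c_l$, write $u(f)=\sum c_lf(t_l)$ and $|u|=\sum|c_l|$. The *transform* of a finite signed measure $\nu$ on continuous periodic functions is
$$\hat\nu(u)=\int e^{\mathrm i u(f)}\,\nu(df).$$
**Identities between functions of $u$ are asserted only for $u$ with at most $r$ atoms.** Laws with equal transforms are $r$-twins, and convolution multiplies transforms. A *polynomial measure* is a finite signed measure carried by trigonometric polynomials. We write $\|f\|$ for the supremum over a period.

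#### Trading high frequencies for low ones

Put $z=e^{2\pi\mathrm it/P}$. Regard trigonometric polynomials as Laurent polynomials in $z$, and $u$ as a measure on the unit circle. The Newton interpolant of $f$ at $z_0,\dots,z_{d-1}$, evaluated at $z_d$, is
$$I_df=\sum_{n=0}^{d-1}f[z_0,\dots,z_n]\prod_{l<n}(z_d-z_l),$$
where brackets denote divided differences. It is a Laurent polynomial in all the variables, and an ordinary polynomial of degree less than $d$ in $z_d$. The error $f(z_d)-I_df$ vanishes when $z_d$ equals one of the nodes.

The limit on the number of measurements enters through one fact. *A kernel in $r+1$ variables that vanishes whenever two of them coincide integrates to zero against $u^{\otimes(r+1)}$.*

In the next two lemmas, the *mass* of a linear combination is the sum of the absolute values of its coefficients. The coefficients do not depend on $u$.

**Lemma 1.** *Let $r\in\{2,3\}$, $N\ge10$ and $|k_0|,\dots,|k_r|\le N$. Then $\prod_{i=0}^ru(\varphi_{k_i})$ is a real linear combination of products*
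$$u(\varphi_l)\,u(\varphi_{k_1'})\cdots u(\varphi_{k_r'}),\qquad |l|\le r,\quad |k_i'|\le5N,$$
*of mass at most $CN^{r-1}$. For each $k$ with $|k|>r$, the products with $k\in\{k'_1,\dots,k'_r\}$ have mass at most $CN^{r-2}$.*

*Proof.* It suffices to treat $f_i=z^{k_i}$, then pass to sines and cosines and take real parts. Put $E_0=f_0(z_0)$ and $E_i=f_i(z_i)-I_if_i$. The kernel $\prod_iE_i$ integrates to zero, and telescoping gives
$$\prod_{i=0}^rf_i(z_i)-\prod_{i=0}^rE_i=\sum_{d=1}^r\Big(\prod_{i<d}E_i\Big)\,I_df_d\prod_{i>d}f_i(z_i).$$
In the $d$th summand, $z_d$ has exponent between $0$ and $d-1$. This variable supplies the factor $u(\varphi_l)$.

Write $D_{ab}f=f[z_a,z_b]$. For $f=z^k$ this is a sum of $|k|$ monomials with coefficients $\pm1$. The exponents of $z_a$ in these monomials are distinct, and so are those of $z_b$.

The summand $d=1$ is a single monomial. The summand $d=2$ involves
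$$I_2f_2=f_2(z_0)+(z_2-z_0)D_{01}f_2,$$
and has mass $O(N)$. When $r=2$, each exponent of $z_0$ or $z_1$ occurs in it $O(1)$ times, which finishes that case.

When $r=3$, these two summands satisfy both bounds trivially. For the summand $d=3$, the recursion for divided differences gives
$$E_2\,I_3f_3=(D_{02}f_2-D_{01}f_2)\Big\{(z_2-z_0)\big(f_3(z_0)+(z_3-z_0)D_{01}f_3\big)+(z_3-z_0)(z_3-z_1)\big(D_{12}f_3-D_{01}f_3\big)\Big\}.$$
The remaining factor $E_0E_1$ has two monomials and involves only $z_0,z_1$. So the summand is a sum of $O(1)$ pieces, each a monomial times one or two factors $D$. Its mass is $O(N^2)$, and pieces with one factor $D$ have mass $O(N)$.

In a piece with two factors $D$, a variable that appears in either factor takes any given exponent $O(N)$ times. The variables $z_0$ and $z_1$ always appear. If $z_2$ does not, its exponent is $0$ or $1$. This proves the second bound. All exponents are at most $4N+4\le5N$ in absolute value. ∎

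For general $r$ we use longer products.

**Lemma 2.** *Let $m\ge r$, and let $f_1,\dots,f_m$ be real trigonometric polynomials of degree at most $N$, where $N\ge2r$. Then $\prod_i u(f_i)$ is a real linear combination of products of $m$ factors $u(\varphi_k)$ with $|k|\le2mN$. In each product at least $m-r$ factors have $|k|\le r$. The mass is at most $C_mN^{(r-1)m+r}\prod_i\|f_i\|$.*

*Proof.* For nodes on the unit circle and $n<r$,
$$|f_i[z_0,\dots,z_n]|\le CN^n\|f_i\|.$$
For $n\ge1$ this follows from Cauchy's formula on the circles $|z|=1\pm1/N$. On these circles $|f_i|\le C\|f_i\|$, and $\oint\prod_{l\le n}|z-z_l|^{-1}|dz|\le CN^n$ by Hölder's inequality.

We show by induction on $m\ge1$ that the product is a sum of at most $C_m$ expressions
$$\Big(\int K\,du^{\otimes d}\Big)\prod_{i=1}^{m-d}u(z^{n_i}),\qquad 1\le d\le r,\quad 0\le n_i<r.$$
Here $K$ is a Laurent polynomial of degree at most $m(N+2r)$ in each variable. It vanishes when two variables coincide, and is bounded on the torus by $C_mN^{(r-1)m}\prod\|f_i\|$.

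The case $m=1$ is clear. To multiply by another factor $u(f)$, write
$$Kf(z_d)=K\,I_df+K\,(f(z_d)-I_df).$$
Expanding the first part in powers of $z_d$ gives expressions with the same $d$. The second part is an admissible kernel in $d+1$ variables, and integrates to zero if $d=r$. In both cases the bound grows by a factor of at most $CN^{r-1}$.

Finally, expand each $K$ into its at most $C_mN^r$ Fourier modes and take real parts. ∎

#### A calculus for error terms

Fix positive numbers $b_k$, $|k|\le r$. We identify an integrable function $g$ on $\mathbb R^{2r+1}$ with the image of $g(y)\,dy$ under $y\mapsto\sum b_ky_k\varphi_k$. Integration by parts gives
$$\mathrm iu(\varphi_k)\,\hat g(u)=-b_k^{-1}\,\widehat{\partial_kg}(u),\qquad |k|\le r. \tag{3.1}$$
Let $\alpha_j=1+1/j$. For an entire function $g$ that is real on $\mathbb R^{2r+1}$, put
$$\|g\|_j=\sup\frac{|g|}{\Omega_j},\qquad \Omega_j(y+\mathrm i\eta)=\exp\Big\{-\frac{\alpha_j}2|y|^2+\frac{4-\alpha_j}2|\eta|^2\Big\}.$$
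Let $\Gamma_j$ be the density of $N(0,\alpha_j^{-1}I)$. Then $\|\Gamma_j\|_j\le1$, and $|g|\le C\|g\|_j\Gamma_j$ at real points.

Since $\Omega_{j+1}(\zeta)/\Omega_j(\zeta)=\exp\{|\zeta|^2/(2j(j+1))\}$, we have $\Omega_j(\zeta+h)\le\Omega_{j+1}(\zeta)e^{Cj^2|h|^2}$. Cauchy's estimate on a polydisc of radius $\sqrt n/j$ now gives
$$\|\partial^\beta g\|_{j+1}\le(Cj)^n\sqrt{n!}\,\|g\|_j,\qquad n=|\beta|. \tag{3.2}$$

A *term* of *order* $m\ge0$ is an expression
$$T(u)=\hat g(u)\prod_{i=1}^m\mathrm iu(f_i),$$
where the $f_i$ are real trigonometric polynomials. Its *bandwidth* is their largest degree. Its *size at $(j,\rho)$* is
$$\|g\|_j\,\rho^m\sqrt{m!}\,\prod_i\|f_i\|.$$
A *series* is a specified countable s<span></span>um of terms, and its size is the sum of their sizes. A series of finite size converges absolutely for every $u$. A *scalar series* has real coefficients in place of the $\hat g$, and its size uses their absolute values in place of $\|g\|_j$. We use three rules.

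**(a) Evaluation.** If $\rho\ge|u|$, the absolute value of a series at $u$ is at most $C$ times its size.

**(b) Multiplication.** The size at $(j,\rho)$ of a series times a scalar series is at most the product of their sizes at $(j,2\rho)$. This holds because $(m+n)!\le2^{m+n}m!\,n!$.

**(c) Absorption.** Suppose $n$ of the $f_i$ are basis functions $\varphi_k$ with $|k|\le r$. By (3.1) they can be moved into $g$, which leaves a term of order $m-n$. Its size at $(j+1,\rho)$ is at most $(Cj/\rho)^n$ times the original size at $(j,\rho)$. This follows from (3.2) and $n!(m-n)!\le m!$.

### 3.2 When Infinite Expansions Can Be Detected

**Theorem 1.**

*(i) Let $\int_0^1\mathbb EX(t)^4dt<\infty$. Suppose that the covariance of $X$ has infinite rank and that its standardised Karhunen–Loève scores satisfy $\sup_l\mathbb EZ_l^4=\kappa<\infty$. Then no 4-twin of $X$ is pathwise finite.*

*(ii) Under Assumption 1, if $r\ge s+1$, then no $r$-twin of $X$ is pathwise finite.*

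The kurtosis condition is common in functional data analysis [8]. Since $X$ is its own twin, part (i) shows that under this condition pathwise finiteness is equivalent to finite rank.

*Proof.* Suppose $X'$ is a pathwise finite twin. It has the mean $\mu$ and the covariance of $X$. Let $(\lambda_l,e_l)$ be the eigenpairs with $\lambda_l>0$, and put $Z'_l=\lambda_l^{-1/2}\langle X'-\mu,e_l\rangle$.

For a finite-dimensional subspace $V$, the matrix
$$\big(\mathbb E[\mathbf 1\{X'\in V\}Z'_lZ'_{l'}]\big)_{l,l'\le N}$$
lies between $0$ and the identity, and has rank at most $\dim V+1$. Its trace is therefore at most $\dim V+1$ for every $N$. Countably many such subspaces carry $X'$, so
$$\sum_l (Z_l')^2<\infty\quad\text{almost surely}. \tag{3.3}$$
That is, $X'-\mu$ lies in the RKHS of $X$.

(i) By Fubini's theorem, the 4-point laws determine the fourth moments of the scores. So $S_N=\sum_{l\le N}(Z_l')^2$ has mean $N$ and second moment at most $\kappa N^2$. The Paley–Zygmund inequality gives $\mathbb P(S_N\ge N/2)\ge1/(4\kappa)$ for all $N$, which contradicts (3.3).

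(ii) Let $m=r-1\ge s$, and let $\Delta_h^m$ be the $m$th difference with step $h$. It uses $r$ points. For $t\in[0,1/2]$ and small $h$,
$$\operatorname{var}\Delta_h^mX(t)\ge c\,\omega(h)^2,\qquad \omega(h)^2=\sum_{1\le k\le1/(2h)}k^{-2s-1}(kh)^{2m}.$$
Here $\omega(h)\asymp h^s$ if $s<m$, and $\omega(h)\asymp h^m\sqrt{\log(1/h)}$ if $s=m$.

Every element of the RKHS is the restriction of some $f=\sum a_kx_k\varphi_k$ with $\sum x_k^2<\infty$. By Parseval's identity,
$$\|\Delta_h^mf\|_{L^2}=O\big(h^{\min(m,\,s+1/2)}\big)=o(\omega(h)).$$
So, for an independent uniform point $T$ of $[0,1/2]$, the ratio $\Delta_h^mX'(T)/\omega(h)$ tends to zero in probability. But given $T$, this ratio is Gaussian with variance at least $c$, a contradiction. ∎

### 3.3 When Two or Three Points Are Not Enough

Our main result shows that, under Assumption 1, Theorem 1 lists all the obstructions.

**Theorem 2.** *Let Assumption 1 hold, with $r\in\{2,3\}$ and $s>r-1$. Then $X$ has an $r$-twin that is a random trigonometric polynomial.*

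The idea is to supply the variance of each high frequency by a rare oscillation of enlarged amplitude. This matches moments up to order three and creates errors of order four and higher.

When $r\le3$, Lemma 1 converts one factor of each such error into a low frequency, at a cost of $N^{r-1}$. A high-frequency factor has amplitude about $N^{-s}$, so the conversion gains $N^{r-1-s}$. What remains is corrected at the next scale by further rare oscillations. These use up variance, and the second bound of Lemma 1 ensures that no frequency is overdrawn.

*Proof.* Put $N_j=5^j$ and $\rho_j=N_j^s/j$. The construction starts at a large index $j_0$.

**Step 1: dividing the variance among scales.** Take $b_k^2=a_k^2/2$ for $|k|\le r$, and $b_k=0$ otherwise. Define
$$d_{j,k}=\begin{cases}\delta N_j^{-2s},&|k|\le r,\\ \delta N_j^{-2s-1},&r<|k|\le N_j,\\0,&|k|>N_j.\end{cases}$$
By Assumption 1, we can fix $\delta>0$ so that $\sum_{j\ge1}d_{j,k}\le a_k^2/2$ for every $k$.

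For $j\ge j_0$, let $\sigma_{j,k}=d_{j,k}$, with one exception for each $k$. At the first $j\ge j_0$ with $N_j\ge|k|$, increase $\sigma_{j,k}$ so that $\sum_{j\ge j_0}\sigma_{j,k}=a_k^2-b_k^2$. For $j>j_0$ we then have
$$\sigma_{j,k}\ge d_{j,k},\qquad \rho_j^2\sum_k\sigma_{j,k}\le Cj^{-2}. \tag{3.4}$$

Let $H_j$ be the law of the centred Gaussian polynomial whose coefficients are independent with variances $\sum_{i=j_0}^j\sigma_{i,k}$. Write
$$V_k=\mathrm iu(\varphi_k),\qquad Q_j=\tfrac12\sum_k\sigma_{j,k}V_k^2.$$
Then $\hat H_j=\hat H_{j-1}e^{Q_j}$, and $\hat\Gamma_j\hat H_j$ converges pointwise to the transform of $X$.

**Step 2: the induction hypothesis.** We construct nonnegative polynomial measures $\nu_j$ with
$$\hat\nu_j=\hat H_j(\hat\Gamma_j+R_j). \tag{3.5}$$
Here $R_j$ is a series whose factors $f_i$ are basis functions. Put $\varepsilon_j=C_*j^2N_j^{r-1-s}$, where $C_*$ is fixed in Step 4. We require that:

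- all terms of $R_j$ have order at least $r$ and bandwidth at most $N_{j+1}$;
- the size of $R_j$ at $(j+1,2\rho_{j+1})$ is at most $\varepsilon_j$;
- for each $|k|>r$, the terms of order $r$ that contain $\varphi_k$ contribute at most $\varepsilon_j/N_j$ to this size.

Since $s>r-1$, the $\varepsilon_j$ decay geometrically. Start with $\nu_{j_0}=\Gamma_{j_0}*H_{j_0}$ and $R_{j_0}=0$.

Suppose $\nu_{j-1}$ has been constructed. Write $\rho=\rho_j$ and $R_{j-1}=R'+R''$, where $R'$ collects the terms of order $r$. Let $p_j=C_1j^{-2}$, with $C_1$ chosen below and $j_0$ large enough that $p_j<1$.

**Step 3: a nonnegative correction.** We form a measure $S_j$ from three kinds of pieces.

*Cancelling $R'$.* Let $T=\hat g\,V_{k_1}\cdots V_{k_r}$ be a term of $R'$. Let $w_T$ be a fixed large multiple of its size at $(j,2\rho)$, so that $\rho^r|g|\le w_T\Gamma_j$. Let $B_T^\pm$ be the law of $\rho^{-1}\sum_i\theta_i\varphi_{k_i}$, where the signs $\theta_i$ are uniform subject to $\prod_i\theta_i=\pm1$. With $h=(1-p_j)\rho^rg$, the measure
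$$\tfrac12(w_T\Gamma_j-h)*B_T^++\tfrac12(w_T\Gamma_j+h)*B_T^-$$
is nonnegative. Its transform is
$$w_T\hat\Gamma_j\prod_i\cosh(V_{k_i}/\rho)-\hat h\prod_i\sinh(V_{k_i}/\rho).$$
Because $r\le3$, the part of this transform of order at most $r$ is
$$w_T\hat\Gamma_j\Big(1+\frac1{2\rho^2}\sum_iV_{k_i}^2\Big)-(1-p_j)T. \tag{3.6}$$

*Supplying the remaining variance.* Let $c_k=\sum_Tw_T\,\#\{i:k_i=k\}$. The induction hypothesis gives $c_k=0$ for $|k|>N_j$, and
$$c_k\le C\varepsilon_{j-1}\quad(|k|\le r),\qquad c_k\le C\varepsilon_{j-1}/N_j\quad(r<|k|\le N_j).$$
In these two ranges, $\rho^2\sigma_{j,k}$ is at least $\delta j^{-2}$ and $\delta j^{-2}/N_j$ respectively. Hence, for large $j_0$,
$$m_k:=\rho^2\sigma_{j,k}-c_k\ge0 .$$
For each $k$, take $m_k\Gamma_j$ convolved with the uniform law on $\{\pm\varphi_k/\rho\}$. Its transform is $m_k\hat\Gamma_j\cosh(V_k/\rho)$.

*Adjusting the term of order zero.* By (3.4),
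$$w:=\sum_Tw_T+\sum_km_k\le\rho^2\sum_k\sigma_{j,k}\le Cj^{-2}.$$
Also $\Gamma_{j-1}\le(1+Cj^{-2})\Gamma_j$. We may therefore fix $C_1$ so that
$$(1-w)\Gamma_j-(1-p_j)\Gamma_{j-1}\ge0.$$
This is the last piece.

Let $S_j$ be the sum of all the pieces, and define the nonnegative polynomial measure
$$\nu_j=(1-p_j)\nu_{j-1}+S_j*H_{j-1}. \tag{3.7}$$

**Step 4: the new error.** Adding up the transforms and using (3.6), we obtain
$$\hat\nu_j=\hat H_{j-1}\big\{\hat\Gamma_j(1+Q_j)+A\big\}.$$
The series $A$ consists of $(1-p_j)R''$ and the higher Taylor terms of the hyperbolic functions. All its terms have order at least $r+1$. Its size at $(j,2\rho)$ is at most $C$, since $\varepsilon_{j-1}\le1$, $w\le1$ and $\sum_m6^m/\sqrt{m!}<\infty$.

It follows that $\hat\nu_j=\hat H_j(\hat\Gamma_j+\tilde R)$, where
$$\tilde R=e^{-Q_j}\big\{A-\hat\Gamma_j(e^{Q_j}-1-Q_j)\big\}.$$
By (3.4) and $\sqrt{(2n)!}\le2^nn!$, the scalar series $e^{\pm Q_j}$ have size at most $\sum_n(Cj^{-2})^n\le2$ at radius $2\rho$. By rule (b), $\tilde R$ has size at most $C$ at $(j,\rho)$, with $C$ independent of $C_*$. Its terms have order at least $r+1$ and bandwidth at most $N_j$.

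Take a term of $\tilde R$ of order $m$, and put $n=\lfloor m/(r+1)\rfloor\ge1$. Apply Lemma 1 to $n$ disjoint groups of $r+1$ factors. Then absorb the $n$ factors $u(\varphi_l)$ by rule (c). Doing this to every term defines $R_j$, which equals $\tilde R$ as a function of $u$.

The new terms have bandwidth at most $5N_j=N_{j+1}$. Their order is $m-n\ge r$, with equality only when $m=r+1$. The ratio of their total size at $(j+1,2\rho_{j+1})$ to the size of the original term at $(j,\rho_j)$ is at most
$$\Big(\frac{2\rho_{j+1}}{\rho_j}\Big)^m\,(CN_j^{r-1})^n\,\Big(\frac{Cj}{2\rho_{j+1}}\Big)^n\le\big(Cj^2N_j^{r-1-s}\big)^n .$$
Here we used $\rho_{j+1}\asymp\rho_j$ and $m\le2(r+1)n$. For large $j_0$, the base of the last power is below 1. So $R_j$ has size at most $Cj^2N_j^{r-1-s}$.

For the terms of order $r$ that contain a given $\varphi_k$ with $|k|>r$, Lemma 1 improves $N_j^{r-1}$ to $N_j^{r-2}$. We choose $C_*$ to dominate the constants in these two bounds, and then choose $j_0$. This closes the induction.

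**Step 5: the limit.** Setting $u=0$ in (3.5) shows that each $\nu_j$ is a probability measure. By (3.7), the total variation of $\nu_j-\nu_{j-1}$ is at most $2p_j$, which is summable. So $\nu_j$ converges in total variation to a probability measure $\nu$, again carried by trigonometric polynomials.

By rule (a), $R_j(u)\to0$ for each $u$. Hence $\hat\nu$ is the transform of $X$. ∎

**Remark 1 (Consequence for rank-based procedures).** The twin has the same infinite-rank covariance as $X$, and every procedure behaves identically under the two. A correct finding of infinite rank is thus compatible with every path being a trigonometric polynomial, even when all 3-point laws are exactly Gaussian. In particular, the kurtosis condition of Theorem 1(i) cannot in general be verified with three points per curve.

### 3.4 When No Fixed Number of Points Is Enough

For $r\ge4$, Theorem 1 shows that the corrections above cannot all be nonnegative. Their negative part can still be made arbitrarily small, for any sufficiently smooth process with a small Gaussian component.

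**Theorem 3.** *Let $r\ge2$ and $s>r-1$. Let $W$ be any process whose paths are $P$-periodic and of Hölder class $C^s$. Let $G=\sum_{|k|\le r}\beta_k\xi_k\varphi_k$, where the $\beta_k>0$ are arbitrary and the $\xi_k$ are independent $N(0,1)$ variables, independent of $W$. For every $\epsilon\in(0,1)$, there are random trigonometric polynomials $\Pi$ and $\Pi'$ such that the process with law*
$$(1-\epsilon)\,\mathrm{Law}(W+G)+\epsilon\,\mathrm{Law}(\Pi)$$
*is an $r$-twin of $\Pi'$.*

No moment or distributional condition is placed on $W$. Periodicity is no restriction when $P>1$, since $C^s$ paths on $[0,1]$ can then be extended by a linear extension operator.

In particular, $W+G$ may be any process satisfying Assumption 1 with smoothness above $r-1$. Such a process almost surely has an infinite expansion in any given CONS. So the same data law can arise when all paths have finite expansions and when at most a fraction $\epsilon$ of them do. **For no fixed $r$ is there a procedure that decides $H_{\rm fin}$ against $H_\infty$ and is eventually correct under both of these processes.**

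*Proof.* Fix $s'\in(r-1,s)$ and an integer $M\ge r$ with
$$(s'-r+1)M\ge r+rs'+2.$$
In this proof, $N_j=(4M)^j$ and $\rho_j=N_j^{s'}$. A *series of level $j$* has bandwidth at most $N_j$, and its size is measured at $(j,\rho_j)$.

**Step 1: small series come from small polynomial measures.** We claim that, for $j\ge j_1$ with $j_1$ large, a series of level $j$ and size $\delta$ is the transform of a polynomial measure of total variation at most $C\delta$.

Choose a finitely supported signed measure $\chi$ on $\mathbb R$ with $\int x^n\,d\chi=\mathbf 1\{n=1\}$ for $0\le n<M$. It exists because Vandermonde matrices are invertible. For $f\ne0$, put $a=\rho_j\|f\|$, and let $\chi_f$ be the image of $a\chi$ under $x\mapsto xf/a$. Then
$$\hat\chi_f(u)=\mathrm iu(f)+\sum_{n\ge M}c_na^{1-n}(\mathrm iu(f))^n,\qquad |c_n|\le C^n/n!.$$

Let $T=\hat g\prod_{i\le m}\mathrm iu(f_i)$ be a term of order $m<M$. The polynomial measure $g*\chi_{f_1}*\dots*\chi_{f_m}$ has total variation at most $C$ times the size of $T$. Its transform differs from $T$ by a series with terms of order at least $M$. The size of this series is also at most $C$ times that of $T$.

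Subtracting these transforms leaves a series of size at most $C\delta$, all of whose terms have order at least $M$. Divide the factors of each term into groups whose lengths $m'$ lie in $[M,2M)$. Apply Lemma 2 to each group, and absorb $m'-r$ of its low-frequency factors by rule (c). The result has level $j+1$. Each group multiplies the size by at most
$$CN_j^{(r-1)m'+r}\Big(\frac{\rho_{j+1}}{\rho_j}\Big)^{m'}\Big(\frac{Cj}{\rho_{j+1}}\Big)^{m'-r}\le Cj^{2M}N_j^{-2}.$$
For $j\ge j_1$, the new series therefore has size at most $\delta/2$.

Now repeat. The total variations of the measures form a geometric series, and the remaining series tends to zero at each $u$ by rule (a). This proves the claim.

**Step 2: a single path.** Take $b_k=\sqrt2\beta_k$ in Section 3.1. The law of $G$ then corresponds to the density $g_0$ of $N(0,I/2)$, and $\|g_0\|_j\le1$ for all $j$.

Let $v\in C^s$ be periodic, and let $v_j$ be its de la Vallée Poussin mean of degree at most $N_j$. Jackson's theorem gives $\|v-v_j\|=O(N_j^{-s})$. So $f_j=v_j-v_{j-1}$ satisfies $\sum_j\rho_j\|f_j\|<\infty$. For any $J\ge j_1$,
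$$e^{\mathrm iu(v)}\hat g_0=e^{\mathrm iu(v_J)}\hat g_0+\sum_{j>J}e^{\mathrm iu(v_{j-1})}\;\hat g_0\big(e^{\mathrm iu(f_j)}-1\big).$$
The first term is the transform of a polynomial probability measure.

Once $\rho_j\|f_j\|\le1$, the expression $\hat g_0(e^{\mathrm iu(f_j)}-1)$ is a series of level $j$ with size at most
$$\sum_{m\ge1}\frac{(\rho_j\|f_j\|)^m}{\sqrt{m!}}\le C\rho_j\|f_j\|.$$
Apply Step 1 to it, and translate the resulting measure by the polynomial $v_{j-1}$. Take the least $J\ge j_1$ for which $C\sum_{j>J}\rho_j\|f_j\|\le\epsilon$, where $C\ge1$ is the resulting constant. Then $v+G$ has the transform of a polynomial measure whose negative part has mass at most $\epsilon$.

**Step 3: averaging.** Every operation above is an explicit Borel function of $v$, so we may integrate against the law of $W$. We obtain nonnegative polynomial measures $\nu^\pm$ such that $W+G$ has transform $\hat\nu^+-\hat\nu^-$, and $\nu^-$ has mass $m\le\epsilon$.

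Add a point mass of weight $\epsilon-(1-\epsilon)m$ at the zero function to both $(1-\epsilon)\nu^-$ and $(1-\epsilon)\nu^+$. The first measure then has mass $\epsilon$ and defines $\epsilon\,\mathrm{Law}(\Pi)$. The second has mass 1 and defines $\mathrm{Law}(\Pi')$. ∎

**Remark 2 (The exponent $r-1$ cannot be lowered).** Let $X$ satisfy Assumption 1 with smoothness $r-1$. Its paths are $C^s$ for every $s<r-1$. In the notation of Theorem 1(ii), $\Delta_h^{r-1}f/\omega(h)\to0$ uniformly for each trigonometric polynomial $f$. Under $X$, the same ratio is Gaussian with variance bounded below. So no mixture that gives positive weight to $X$ is an $r$-twin of a random trigonometric polynomial.

## 4 Implementation

### A procedure attaining the threshold

Fix a process $X$ satisfying Assumption 1, and suppose that the design and error laws are known. Let $F$ be the distribution function of $(T_{11},\dots,T_{1r},Y_{11},\dots,Y_{1r})$ under $X$.

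> **Algorithm 1.** *Detecting $X$ against all pathwise finite processes.*
>
> 1. Compute the empirical distribution function $F_n$ of the $n$ observed vectors.
> 2. Declare $H_\infty$ if $\sup|F_n-F|\le n^{-1/4}$. Otherwise declare $H_{\rm fin}$.

**Corollary 1.** *In this setting, with $r\ge1$, a procedure that is eventually correct under $X$ and under every pathwise finite process exists if and only if*
$$r\ge\min\{\lceil s\rceil+1,\,4\}.$$
*In that case Algorithm 1 is such a procedure.*

*Proof.* Below the threshold there is a pathwise finite twin, by Theorem 2 or, for $r=1$, by Section 2. No procedure can be eventually correct under both twins.

Now let $r$ reach the threshold. Kiefer's inequality [10] gives $\mathbb P(\sup|F_n-F|>x)\le C_re^{-nx^2}$ under $X$. By the Borel–Cantelli lemma, Algorithm 1 is eventually correct under $X$.

Let $X'$ be pathwise finite, and suppose its data also have distribution $F$. The characteristic function of the error does not vanish near zero. So, for almost every $(t_1,\dots,t_r)$, the characteristic function of $(X'(t_l))_l$ agrees near zero with that of the Gaussian vector $(X(t_l))_l$. The two vectors then have the same moments, and hence the same law. Path continuity extends this to all $(t_1,\dots,t_r)$, which contradicts Theorem 1.

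The data under $X'$ therefore have a different distribution. By the Glivenko–Cantelli theorem, $\sup|F_n-F|$ has a positive limit, and the algorithm eventually declares $H_{\rm fin}$. ∎

Below the threshold, a procedure that is eventually correct under all pathwise finite processes fails at *every* process satisfying Assumption 1 with that smoothness. Allowing a prior-null exceptional set, as in [4, 11], does not help if the prior gives these processes positive mass.

### Matérn processes

The Matérn process of order $s$ has spectral density $f(\omega)\propto(\kappa^2+\omega^2)^{-s-1/2}$, with $\kappa>0$. We verify Assumption 1 by the periodisation method of [1].

Multiply the covariance by a dilate of a fixed smooth even cutoff, equal to 1 on $[-R,R]$ and vanishing outside $[-2R,2R]$. The spectral density becomes $f*\chi_R$, where $\chi_R(x)=R\chi(Rx)$ for a Schwartz function $\chi$ of integral 1. Since
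$$\Big|\frac{f(\omega-x)}{f(\omega)}-1\Big|\le C|x|(1+|x|)^{2s},$$
we have $f/2\le f*\chi_R\le3f/2$ for large $R\ge1$.

Now periodise with $P=4R$. The covariance is unchanged on $[-1,1]$, and its Fourier coefficients are positive and comparable to $(1+|k|)^{-2s-1}$. Thus Assumption 1 holds, and Corollary 1 gives the following.

| Matérn order | Points per curve needed | Pathwise finite twin with one point fewer |
|---|---|---|
| $0<s\le1$ (including stationary Ornstein–Uhlenbeck) | 2 | a random constant |
| $1<s\le2$ | 3 | a random trigonometric polynomial |
| $s>2$ | 4 | a random trigonometric polynomial |
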